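# A time–bandwidth threshold for the identification of linear time-periodic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a continuous-time linear time-periodic system must be observed for its first $p$ harmonics to be identified without exponential amplification of noise. We fix a system with $n$ measured states, $m$ inputs and real-analytic coefficients of known period $T$, and let $p$ grow. The input is bounded and band-limited to $\beta$ times the frequency of the $p$-th harmonic. If the record contains $\ell$ complete periods and $\ell(1+\beta)<n+m$, then for every such input, every method amplifies bounded measurement noise by a factor exponential in $p$ in the worst case. If $\ell(1+\beta)>n+m$ and $\beta>0$, one sequence of multisines with a bounded number of tones gives subexponential amplification for every controllable system started at rest. Allowing $o(p)$ extra bandwidth, the shortest usable record for a controllable system thus lasts $\lceil (n+m)/(1+\beta)\rceil$ periods. The harmonic regression matrix of Vernerey, Riedinger, Iannelli and Daafouz needs exactly one more period.

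## I. Introduction

A linear time-periodic (LTP) model is specified by the Fourier coefficients of its state and input matrices. The experimenter who wants the first $p$ of them has two resources, the length of the record and the bandwidth of the input. Both are limited in practice, the first by instability and the second by the actuators.

Vernerey, Riedinger, Iannelli and Daafouz [1] use the sliding Fourier decomposition of [2] to turn this task into a linear regression. They give a rank condition for uniqueness, and an error bound proportional to $|V^{-1}|$, where $V$ is a square submatrix of the data matrix. They do not estimate $|V^{-1}|$, so it remains open which experiments make the bound useful. Frequency-domain methods for LTP systems are developed in [3], [4], and multisines that keep harmonic responses apart are a standard tool [5]. Recent work shows that identifiability of an analytic system from one input extends to almost every input [6], and studies universal inputs for time-invariant systems [7]. To our knowledge, none of these results gives the trade-off between duration and bandwidth as $p$ grows.

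Time–bandwidth counts are classical in sampling [8] and in the identification of time-varying channels [9]. It is also known that recovering a function from part of its domain is severely ill-conditioned [10]–[12]. Those results explain what happens when some phase of the period is never observed. Here every phase may be observed several times, and the regressors are produced by the unknown system.

Let $\tau$ be the record length, and let the input bandwidth be $\beta+o(1)$ times the frequency of the $p$-th harmonic. For a fixed controllable system with real-analytic coefficients, we prove that subexponential conditioning is achievable if and only if
$$\lfloor \tau/T\rfloor\,(1+\beta)\ \ge\ n+m .\tag{1}$$
For the matrix $V$ of [1], the same holds with $\lfloor\tau/T\rfloor-1$ in place of $\lfloor\tau/T\rfloor$. Comparing the number of unknowns with the number of Nyquist samples would suggest the weaker condition $(\tau/T)(1+\beta)\ge n+m$. That count is insufficient, because it has to hold at each phase separately.

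The lower bound uses a sampling kernel with a rapidly decaying multiplier, as in [13]. The matching input has amplitudes of the form $\varepsilon^{s^2}$, a device used by Malikiosis [14] for finite Gabor systems. Its response is expanded in the controllability matrices of Silverman and Meadows [15].

Section II recalls the harmonic regression and some inequalities. Section III defines the experiments and their condition numbers. Section IV proves the lower bound, constructs the input and deduces (1). Section V gives examples.

**Notations:** Time is scaled so that $T=2\pi$, and $\mathrm j^2=-1$. We write $|\cdot|$ for the Euclidean or spectral norm, $\|f\|_I=\sup_I|f|$ and $\|f\|=\|f\|_{\mathbb R}$. We set $d=n+m$ and $r=d(2p+1)$. The space $\mathcal T_p$ consists of the trigonometric polynomials of degree at most $p$ with values in real row vectors of length $d$. The letters $c,C$ denote positive constants independent of $p$.

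## II. Preliminaries on harmonic regression

Consider the real $T$-periodic system
$$\dot x=A(t)x+B(t)u=\Theta(t)z,\qquad \Theta=[A\ \ B],\quad z=\begin{pmatrix}x\\u\end{pmatrix}.\tag{2}$$
The phasors of $z$ are $Z_k(t)=\frac1T\int_{t-T}^t z(s)e^{-\mathrm jks}\,ds$. Let $v(t)\in\mathbb C^r$ be the column that stacks $Z_{-p}(t),\dots,Z_p(t)$. For $q(t)=\sum_{|k|\le p}\hat q_ke^{-\mathrm jkt}$ and $\hat q=(\hat q_{-p},\dots,\hat q_p)$,
$$F_q(t):=\frac1T\int_{t-T}^t q(s)z(s)\,ds=\hat q\,v(t).\tag{3}$$
Integrating (2) gives $(x(t)-x(t-T))/T=\frac1T\int_{t-T}^t\Theta z$. The central strip method of [1] therefore regresses the left-hand side on $v(t)$. Its error bound involves the square matrix $V=[v(t_1)\ \cdots\ v(t_r)]$.

We use four standard inequalities.

- For $q$ as above, $|\hat q|\le\|q\|\le\sqrt{2p+1}\,|\hat q|$.
- For $q\in\mathcal T_p$, $\|\dot q\|\le p\|q\|$ (Bernstein).
- On an interval $I$ of length at least $T$, $\|\dot F\|_I^2\le C\|F\|_I(\|F\|_I+\|\ddot F\|_I)$ (Landau).
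- If a real trigonometric polynomial of degree $N$ has modulus at most $1$ on a period, except on a set of measure $\theta\le\pi/2$, then its modulus is at most $e^{4N\theta}$ everywhere (Remez inequality, [16, Thm. 5.1.2]).

## III. Problem formulation

**Assumption 1.** The period is known and the state is measured on $[0,\tau]$. For some $h>0$, the matrices $A$ and $B$ are holomorphic near the strip $|\operatorname{Im}t|\le h$.

This includes all systems with finitely many harmonics. The next assumption is needed only for the positive results. Let $\mathcal L\xi=A\xi-\dot\xi$.

**Assumption 2.** The matrix $[B,\mathcal LB,\dots,\mathcal L^{n-1}B]$ has rank $n$ at some time.

For analytic systems, this is equivalent to controllability [15].

Let $\mathcal B_W$ be the set of entire functions $u$, real on $\mathbb R$, such that $|u(t)|\le e^{W|\operatorname{Im}t|}$. These are the signals with bandwidth at most $W$ and amplitude at most $1$. To include switched inputs such as those of [1], fix an integer $S\ge1$.

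**Definition 1.** A *$(\tau,W)$-experiment* is a trajectory of (2) on $[0,\tau]$ with $|x(0)|\le1$, whose input coincides with an element of $\mathcal B_W$ on each of at most $S$ intervals partitioning $[0,\tau]$.

**Definition 2.** The *condition number* of an experiment is
$$\kappa_p=\sup\frac{\|Q\|}{\|\tilde x-x\|_{[0,\tau]}} .$$
Here $Q$ ranges over the $n\times d$ matrices with rows in $\mathcal T_p$ and $0<\|Q\|\le1$, and $\tilde x$ over the solutions of the system $\Theta+Q$ driven by the same input. For $\tau\ge T$, the *harmonic condition number* is
$$\kappa_p^{H}=\inf_{t_1,\dots,t_r\in[T,\tau]}|V^{-1}|,$$
with $|V^{-1}|=\infty$ when $V$ is singular.

The number $\kappa_p$ does not refer to any algorithm. If the measurement error is at most $\delta$, then every such model $\Theta+Q$ that fits the data to within $\delta$ has error at most $2\kappa_p\delta$. The number $\kappa_p^H$ governs the error bound of [1] under the best choice of sample times.

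**Remark 1.** In [1], the column $v(t)$ is divided by the root mean square of $z$ on $[t-T,t]$. This changes none of the exponential rates below, provided that this quantity is at least $e^{-o(p)}$. For the input constructed in Section IV-B, it lies between two positive constants.

**Problem 1.** For which $(\tau,\beta)$ are there $(\tau,\beta p+o(p))$-experiments with $\kappa_p\le e^{o(p)}$, or with $\kappa_p^H\le e^{o(p)}$?

## IV. Main results

### A. A lower bound for all band-limited inputs

We first construct a perturbation that is concentrated on one arc of phases and nearly orthogonal to the trajectory at every visit to that arc.

**Proposition 1.** Let $\ell\ge0$ be an integer, $\beta\ge0$, $h>0$ and $0<\lambda\le\pi$, with $\ell(1+\beta)<d$. There are $c>0$ and $p_0$ such that the following holds for $p\ge p_0$.

Let $J$ be a closed interval of length $\lambda$. Let $z_1,\dots,z_\ell$ be $\mathbb C^d$-valued, real on $J$, and holomorphic near the rectangle $J+\mathrm j[-h,h]$, with $|z_a(t)|\le e^{\beta p|\operatorname{Im}t|}$ on it. Let $\Phi$ be a real linear functional on $\mathcal T_p$. Then there is $q\in\mathcal T_p$ with $\|q\|=1$, $\Phi(q)=0$ and
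$$\|qz_a\|_J\le e^{-cp}\quad(1\le a\le\ell),\qquad \|q\|_{\mathbb R\setminus(J+T\mathbb Z)}\le e^{-cp}.$$

*Proof.* Translate so that $J=[-\lambda/2,\lambda/2]$. Choose $0<\varepsilon<1/4$ with
$$d(1-\varepsilon)(1-4\varepsilon)>\ell(1+\beta+\varepsilon).\tag{4}$$
Put $\eta=\varepsilon\lambda$, $k=\lfloor\varepsilon p\rfloor$, $N=p-k$ and $\Lambda=(1+\beta+\varepsilon)p$. The kernel
$$H(t)=\cos^{2k}(t/2)\,\frac1{2N+1}\sum_{|i|\le N}e^{\mathrm jit}$$
has degree $p$. It equals $1$ at $0$ and vanishes at the other nodes $\theta_i=2\pi i/(2N+1)$ of a period.

Consider the polynomials $q=\sum a_iH(\cdot-\theta_i)$, where the $a_i$ are real rows and the sum is over $|\theta_i|\le\lambda/2-2\eta$. Since $q(\theta_i)=a_i$, they form a space of dimension
$$d(1-\varepsilon)(1-4\varepsilon)\lambda p/\pi+O(1).$$
Require that $\Phi(q)=0$ and that each $qz_a$ vanish at all zeros of $\sin\Lambda t$ in $J$. These are $\ell(1+\beta+\varepsilon)\lambda p/\pi+O(1)$ real linear conditions. By (4), they have a nonzero solution for large $p$. Normalize it by $\|q\|=1$, so that $|a_i|\le1$.

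Write $t=s+\mathrm jy$ and $\rho=e^{-|y|}$. Then
$$e^{-|y|}|\cos(t/2)|^2=\frac{1+2\rho\cos s+\rho^2}{4}\le\max\{\tfrac14,\cos^2(s/2)\},$$
by convexity in $\rho\in[0,1]$. Hence $|q(t)|\le(2p+1)e^{p|y|}$ everywhere. If $s\notin(-\lambda/2+\eta,\lambda/2-\eta)+T\mathbb Z$, then $s$ is at distance at least $\eta$, modulo $T$, from every node used, and
$$|q(t)|\le(2p+1)\cos^{2k}(\eta/2)\,e^{p|y|}.\tag{5}$$
This proves the bound off $J+T\mathbb Z$.

For large $p$, choose $s_-<s_+$ in $J$, within $\eta$ of its two endpoints, with $|\sin\Lambda s_\pm|=1$. The function $qz_a/\sin\Lambda t$ is holomorphic near $[s_-,s_+]+\mathrm j[-h,h]$.

On the vertical sides of this rectangle, $|\sin\Lambda t|=\cosh\Lambda y$, so (5) bounds the function by $2(2p+1)\cos^{2k}(\eta/2)$. On the horizontal sides, $|\sin\Lambda t|\ge\sinh\Lambda h$, so it is bounded by $4(2p+1)e^{-\varepsilon hp}$ for large $p$. The maximum principle shows that $qz_a$ is exponentially small on $[s_-,s_+]$. On the rest of $J$, use (5). ∎

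**Theorem 1.** Under Assumption 1, fix $\tau>0$ and $\beta\ge0$, and let $\ell=\lfloor\tau/T\rfloor$. There are $c>0$ and $p_0$ such that, for every $p\ge p_0$ and every $(\tau,\beta p)$-experiment:

1. if $\ell(1+\beta)<d$, then $\kappa_p\ge e^{cp}$;
2. if $\ell\ge1$ and $(\ell-1)(1+\beta)<d$, then $\kappa^H_p\ge e^{cp}$.

*Proof.* Gronwall's inequality gives $\|z\|_{[0,\tau]}\le C$. On each interval of the partition, $z$ continues holomorphically to $|\operatorname{Im}t|\le h$. Gronwall's inequality along vertical segments then gives
$$|z(t)|\le Ce^{\beta p|\operatorname{Im}t|}.$$
These constants do not depend on the experiment.

The phases in $(\tau-\ell T,T)$ are visited exactly $\ell$ times. After removing the phases of the switching instants, this arc still contains a closed interval $J$ of length $\lambda=((\ell+1)T-\tau)/(2S)$. Each of $J,J+T,\dots,J+(\ell-1)T$ lies within one interval of the partition.

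1) Apply Proposition 1 to the functions $z(\cdot+aT)/C$, $0\le a<\ell$, with $\Phi=0$. It gives $q\in\mathcal T_p$ with $\|q\|=1$ and $\|qz\|_{[0,\tau]}\le Ce^{-cp}$.

Let $Q$ have first row $q$ and all other rows zero, and let $\tilde x(0)=x(0)$. If $Q_x$ denotes the first $n$ columns of $Q$, the difference $e=\tilde x-x$ satisfies
$$\dot e=(A+Q_x)e+Qz.\tag{6}$$
Thus $\|e\|_{[0,\tau]}\le Ce^{-cp}$. Decreasing $c$ absorbs the constant.

2) Apply Proposition 1 to the $\ell-1$ functions
$$\big(z(\cdot+aT)-z(\cdot+(a-1)T)\big)/(2C),\qquad 1\le a<\ell,$$
with $\Phi(q)=F_q(T)$. Since $T\dot F_q(t)=q(t)(z(t)-z(t-T))$, we obtain $\|F_q\|_{[T,\tau]}\le Ce^{-cp}$ with $\|q\|=1$. By (3), every choice of sample times has $|\hat qV|\le C\sqrt r\,e^{-cp}$, whereas $|\hat q|\ge(2p+1)^{-1/2}$. ∎

**Remark 2.** Part 1 applies to every estimator. For $0<\theta\le1$, equation (6) shows that the states of $\Theta$ and $\Theta+\theta Q$ differ by at most $\theta e^{-cp}$. With measurement errors bounded by $\delta$, both systems can therefore produce the same data when $\theta=\min\{1,\delta e^{cp}\}$. Any estimator errs by at least $\theta/2$ on one of them.

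This remains true if the pieces of the input are chosen adaptively: construct $Q$ from the noise-free run of $\Theta$, and note that identical measurements generate identical inputs.

**Remark 3.** Restarts do not lower the threshold in part 1. Suppose that boundedly many trajectories have total length $\tau$. The phases visited more than $\ell$ times have measure at most $\tau/(\ell+1)<T$, so a suitable arc $J$ still exists. Extra samples do not help in part 2 either: the proof shows that a data matrix with $L$ columns has smallest row singular value at most $\sqrt L\,e^{-cp}$.

### B. A multisine that attains the bound

Fix $m\ge1$ and $1\le\ell\le d$, and put
$$M=\ell+1,\qquad K=m(n+1),\qquad \mathcal Y=\mathbb Z\setminus M\mathbb Z .$$
The tones of the input will be indexed by $\mathcal Y$. Their amplitudes come from a finite-dimensional statement that involves neither $p$ nor the system.

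**Proposition 2.** For every integer $P\ge2$, there are an integer
$$b\le M(d-\ell)P/\ell+C_0,$$
with $C_0$ independent of $P$, and real numbers $c_s=c_{-s}$, supported in $\mathcal Y\cap[-b,b]$, with the following properties.

(a) $\sum_sc_ss^{-i}=0$ for $1\le i\le K$.

(b) For every $d$-element set $\mathcal I\subset\{0,\dots,K-1\}$, the linear map
$$(\gamma_{i,k})_{i\in\mathcal I,\,|k|\le P}\ \longmapsto\ \Big(\sum_{i,k}c_{y-Mk}\,(y-Mk)^{-i}\gamma_{i,k}\Big)_{y\in\mathcal Y}$$
is injective.

*Proof.* Choose an integer $s_0$ such that $(0,s_0)$ contains exactly $K$ elements of $\mathcal Y$. Divide the first $d(P+1)$ elements of $\mathcal Y\cap[s_0,\infty)$ into consecutive blocks $Y_0,\dots,Y_P$ of size $d$. Set $Y_{-k}=-Y_k$ for $1\le k\le P$.

Any $M$ consecutive integers contain $\ell\le d$ elements of $\mathcal Y$. Hence, for $k\ge0$ and $y\in Y_k$,
$$s_0\le y-Mk\le s_0+M(d-\ell)k/\ell+Md/\ell+M.$$
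Let $b$ be the integer part of the right-hand side at $k=P$.

Set $c_s=\varepsilon^{s^2}$ for $s\in\mathcal Y$ with $s_0\le|s|\le b$. Determine the $K$ coefficients with $0<s<s_0$ from the Vandermonde system
$$\sum_{s>0}c_ss^{-i}=0,\qquad 1\le i\le K,$$
and extend evenly. Then (a) holds. These $K$ coefficients are polynomials in $\varepsilon$ divisible by $\varepsilon^{s_0^2}$. Thus every $c_s$ is divisible by $\varepsilon^{s^2}$.

Keep only the rows $y\in\bigcup_kY_k$ in (b). Expand the determinant of this square matrix along the column blocks indexed by $k$. Its terms correspond to partitions $(Y'_k)$ of the rows into blocks of size $d$. Each term is divisible by $\varepsilon$ to the power
$$\sum_k\sum_{y\in Y_k'}(y-Mk)^2=\text{constant}-2M\sum_k\sum_{y\in Y'_k}ky .$$
Exchanging two rows that are out of order strictly decreases this exponent. Its unique minimizer is therefore $Y_k'=Y_k$. The coefficient of the corresponding power of $\varepsilon$ is
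$$\pm\prod_{|k|\le P}\det\big[(y-Mk)^{-i}\big]_{y\in Y_k,\ i\in\mathcal I}.$$
Within each factor, the numbers $y-Mk$ are distinct and have the same sign. By Descartes' rule of signs, no factor vanishes.

The determinant is thus a nonzero polynomial in $\varepsilon$. Choose a real $\varepsilon$ that is not a root for any of the finitely many sets $\mathcal I$. ∎

Now suppose that $\ell(1+\beta)>d$, that is, $\beta>(d-\ell)/\ell$. Fix $P$ so large that $b/(M(P-1))<\beta$, and rescale the coefficients so that $\sum|c_s|\le1/m$.

Let $L$ be the smallest integer with $L\ge p/(P-1)$ and $L\equiv1\pmod M$. Put $\Omega=L/M$, which is of order $p$, and define the real signals
$$\varphi_i(t)=\sum_sc_s(\mathrm js)^{-i}e^{\mathrm js\Omega t},\qquad w_i=\Omega^{-i}\varphi_i .$$
The input is
$$u_p=(w_0,\ w_{n+1},\ \dots,\ w_{(m-1)(n+1)})^\top.\tag{7}$$
It has at most $b$ tones. For large $p$ we have $1\le\Omega$ and $b\Omega\le\beta p$, so $u_p\in\mathcal B_{\beta p}$.

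The functions $\varphi_i$ are $MT$-periodic and bounded by $1$. Since $e^{\mathrm js\Omega T}=e^{2\pi\mathrm js/M}\ne1$ for $s\in\mathcal Y$,
$$\sum_{a=0}^{\ell}\varphi_i(t+aT)=0.\tag{8}$$

Two seminorms describe the information in the record and in the central strip:
$$N_1(f)=\|f\|_{L^2(0,\ell T)},\qquad N_2(f)=\|f-f(\cdot-T)\|_{L^2(T,MT)}.$$
In what follows, $N$ denotes either of them.

**Proposition 3.** Let $\mathcal I$ be as in Proposition 2, and let $g=(g_i)_{i\in\mathcal I}$ be scalar trigonometric polynomials of degree at most $PL$. Then
$$N\Big(\sum_{i\in\mathcal I}g_i\varphi_i\Big)\ge c\,\|g\|_{L^2(0,T)}.$$

*Proof.* Let $f=\sum g_i\varphi_i$. Write each frequency of $g_i$ as $k_0+Lk$, with $0\le k_0<L$ and $|k|\le P$. Multiplication by the tone $s$ moves it to
$$(Mk_0+Ly)/M,\qquad y=Mk+s.$$
Since $M$ and $L$ are coprime, this frequency determines the pair $(k_0,y)$.

For each $k_0$, the corresponding coefficients of $f$ are obtained by applying the map in Proposition 2(b) to the coefficients of $\mathrm j^{-i}g_i$. That map is injective and independent of $p$. Parseval's identity therefore gives $\|f\|_{L^2(0,MT)}\ge c\|g\|_{L^2(0,T)}$.

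By (8), the $M$ values $f(t),\dots,f(t+\ell T)$ sum to zero. They are linearly determined by the first $\ell$ of them, and also by their $\ell$ successive differences. Hence $\|f\|_{L^2(0,MT)}\le CN(f)$. ∎

Next we expand the response to (7). Let $\mathbb F$ be the field of quotients of real-analytic $T$-periodic functions.

**Proposition 4.** Under Assumptions 1 and 2, there are real-analytic $T$-periodic vectors $G_0,\dots,G_{K-1}$, independent of $p$ and spanning $\mathbb F^d$, such that the response to (7) from $x(0)=0$ satisfies
$$z=\sum_{i=0}^{K-1}\Omega^{-i}G_i\varphi_i+O(\Omega^{-K})\quad\text{uniformly on }[0,MT].\tag{9}$$

*Proof.* Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Write $u_p=\sum_{i<K}\upsilon_iw_i$, where $\upsilon_{a(n+1)}=e_{a+1}$ for $0\le a<m$ and all other $\upsilon_i$ vanish. Define
$$\xi_0=0,\qquad \xi_{i+1}=\mathcal L\xi_i+B\upsilon_i,\qquad G_i=\begin{pmatrix}\xi_i\\\upsilon_i\end{pmatrix}.$$
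Since $\dot w_{i+1}=w_i$, the function $x^\circ=\sum_{i=1}^K\xi_iw_i$ satisfies
$$\dot x^\circ-Ax^\circ-Bu_p=-(\mathcal L\xi_K)w_K=O(\Omega^{-K}).$$
Proposition 2(a) gives $x^\circ(0)=0$, and (9) follows from Gronwall's inequality.

For the spanning property, let $E_a\subset\mathbb F^n$ be spanned by $\mathcal L^kBe_{a'}$ for $a'\le a$ and $0\le k<n$. The identity $\mathcal L(f\xi)=f\mathcal L\xi-\dot f\xi$ shows that the span of each chain $Be_{a'},\mathcal LBe_{a'},\dots$ stops growing after at most $n$ terms. Thus $E_a$ is invariant under $\mathcal L$. Also, $E_m=\mathbb F^n$ by Assumption 2.

By induction on $a$, we have $\xi_{a(n+1)}\in E_a$ and
$$\xi_{a(n+1)+k}\equiv\mathcal L^{k-1}Be_{a+1}\pmod{E_a},\qquad1\le k\le n+1.$$
It follows that the first $a(n+1)$ vectors $G_i$ span $E_a\times\operatorname{span}(e_1,\dots,e_a)$. Take $a=m$. ∎

**Theorem 2.** Let $m\ge1$, $\beta>0$, and let $\ell\ge1$ be an integer with $\ell(1+\beta)>d$. For all large $p$, there is a multisine $u_p\in\mathcal B_{\beta p}$, depending only on $(n,m,\ell,\beta,p)$ and with a number of tones bounded independently of $p$, with the following property. For every system satisfying Assumptions 1 and 2 and started at $x(0)=0$,
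$$\kappa_p\le e^{o(p)}\ \text{ if }\tau\ge\ell T,\qquad \kappa_p^H\le e^{o(p)}\ \text{ if }\tau\ge(\ell+1)T.$$
Both bounds improve to $O(p^{2m(n+1)+1})$ if the system is time-invariant, or if $m=1$ and $\det[B,\mathcal LB,\dots,\mathcal L^{n-1}B]$ has no real zero.

*Proof.* Both condition numbers are nonincreasing in $\tau$. We may therefore assume $\ell\le d$ and use (7). The main task is to prove
$$N(qz)\ge\sigma_p\|q\|\quad\text{for all }q\in\mathcal T_p,\qquad \sigma_p=e^{-o(p)}.\tag{10}$$

*Step 1: reduction to $d$ terms.* Let $\mathcal I$ be the set of indices $i$ for which $G_i$ is not an $\mathbb F$-linear combination of its predecessors. It has $d$ elements, and $\Delta=\det(G_i)_{i\in\mathcal I}$ is analytic and not identically zero.

Choose a nonzero real trigonometric polynomial $\psi$ with $|\psi|\le1$ that vanishes at each real zero of $\Delta$ to at least the same order. If $\Delta$ has no real zero, take $\psi=1$. This occurs in both special cases of the theorem.

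For $q\in\mathcal T_p$, put $g_i=\Omega^{-i}qG_i$ for $i\in\mathcal I$. By Cramer's rule, for $i\notin\mathcal I$ the vector $\psi G_i$ is a combination, with bounded coefficients, of the $G_{i'}$ with $i'\in\mathcal I$ and $i'<i$. Likewise, $\psi$ times the inverse of $(G_i)_{i\in\mathcal I}$ is bounded. Hence, pointwise,
$$|\psi|\,\Omega^{-i}|qG_i|\le C\Omega^{-1}|g|\quad(i\notin\mathcal I),\qquad |\psi q|\le C\Omega^{K-1}|g|.\tag{11}$$

Define $g_i^\flat$ like $g_i$, with $G_i$ replaced by its Fourier truncation at degree $\lfloor\sqrt p\rfloor$. Analyticity gives $|g-g^\flat|\le C\Omega^{-K}|q|$. Together with (9) and (11), this yields
$$|\psi|\,|g-g^\flat|+|\psi|\,\Big|qz-\sum_{i\in\mathcal I}g_i^\flat\varphi_i\Big|\le C\Omega^{-1}|g|\quad\text{on }[0,MT].\tag{12}$$

*Step 2: removal of the zeros of $\Delta$.* Set
$$k_p=\lceil p/\sqrt{\log p}\,\rceil,\qquad a_k=\|\psi^kg\|_{L^2(0,T)}.$$
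For $k<k_p$, the degree of $\psi^{k+1}g^\flat$ is at most $p+o(p)$, which is at most $PL$ for large $p$. Multiplication by $\psi$ does not increase $N$, because $\psi$ is $T$-periodic and $|\psi|\le1$. Proposition 3 and (12) give
$$N(qz)\ge N(\psi^{k+1}qz)\ge c\,a_{k+1}-C\Omega^{-1}a_k\qquad(0\le k<k_p),\tag{13}$$
with constants independent of $k$.

For $k\le k_p$, the polynomial $\psi^{k+1}q$ has degree at most $2p$ when $p$ is large. The second inequality in (11) and the first inequality of Section II then give
$$a_k\ge c\,p^{1/2-K}\|\psi^{k+1}q\|.\tag{14}$$
If $\psi=1$, all the $a_k$ are equal, and (10) follows with $\sigma_p=c\,p^{1/2-K}$.

In general, fix $0<\theta\le\pi/2$. There is $\rho\in(0,1)$ such that $|\psi|\ge\rho$ outside a subset of the period of measure at most $\theta$. The Remez inequality applied to $|q|^2$ gives
$$\|\psi^{k+1}q\|\ge\rho^{k+1}e^{-4p\theta}\|q\|.$$
Since $k_p=o(p)$ and $\theta$ is arbitrary, (14) implies
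$$a_k\ge e^{-o(p)}\|q\|,\quad\text{uniformly in }q\text{ and }k\le k_p.\tag{15}$$

Suppose that $q\ne0$ and that $a_{k+1}\le\Omega^{-1/2}a_k$ for every $k<k_p$. Then
$$a_{k_p}\le C\Omega^{-k_p/2}\|q\|\le e^{-cp\sqrt{\log p}}\|q\|,$$
which contradicts (15) for large $p$. So some $k<k_p$ has $a_{k+1}>\Omega^{-1/2}a_k$. For that $k$, (13) gives $N(qz)\ge(c-C\Omega^{-1/2})a_{k+1}$, and (15) proves (10).

*Step 3: the condition numbers.* On $[0,MT]$ we have $|z|\le C$ and $|\dot z|\le Cp$. By Bernstein's inequality, the derivative of $qz$ is at most $Cp\|q\|$. Landau's inequality and (10), with $N_1$ and $N_2$ respectively, give
$$\sup_{t\le\ell T}\Big|\int_0^tqz\Big|\ge c\,\frac{\sigma_p^2}{p}\|q\|,\qquad \|F_q\|_{[T,MT]}\ge c\,\frac{\sigma_p^2}{p}\|q\|.\tag{16}$$

For $Q$ and $\tilde x$ as in Definition 2, integrating (6) gives $|\int_0^tQz|\le C\|\tilde x-x\|_{[0,\ell T]}$ for $t\le\ell T$. Apply (16) to a row of $Q$ of largest norm. This gives $\kappa_p\le Cp/\sigma_p^2$.

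The second bound in (16) extends to complex $q$ by taking real and imaginary parts. By (3), the $r$ components of $v$ are linearly independent on $[T,MT]$. Choose sample times in this interval that maximize $|\det V|$; the maximum is positive. By Cramer's rule, each $v(t)$ is a combination of the columns of $V$ with coefficients of modulus at most $1$. Consequently, for every row $\hat q\in\mathbb C^r$,
$$\sqrt r\,|\hat qV|\ge\|F_q\|_{[T,MT]}\ge c\,\frac{\sigma_p^2}{p}|\hat q| .$$
Thus $\kappa_p^H\le Cp^{3/2}/\sigma_p^2$. When $\psi=1$, substituting $\sigma_p=c\,p^{1/2-K}$ gives the polynomial bounds. ∎

### C. The threshold

The two theorems answer Problem 1.

**Corollary 1.** Under Assumptions 1 and 2, let $\beta\ge0$ and $\ell_*=\lceil d/(1+\beta)\rceil$. There exist $(\tau,\beta p+o(p))$-experiments with $\kappa_p\le e^{o(p)}$ if and only if $\tau\ge\ell_*T$. There exist such experiments with $\kappa^H_p\le e^{o(p)}$ if and only if $\tau\ge(\ell_*+1)T$.

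*Proof.* Below either threshold, the relevant strict inequality in Theorem 1 persists for a slightly larger $\beta$. This proves necessity.

For sufficiency, apply Theorem 2 with $\ell=\ell_*$ and bandwidth ratio $\beta+1/i$, for $i=1,2,\dots$. Choose increasing integers $p_i$ such that the $i$-th family has condition number at most $e^{p/i}$ for $p\ge p_i$. Use that family for $p_i\le p<p_{i+1}$. ∎

The last step is needed only when $\ell_*(1+\beta)=d$. In that case, the choice of the $p_i$ may depend on the system.

Above its threshold, the regression of [1] also converges for analytic systems with infinitely many harmonics.

**Corollary 2.** In the setting of Theorem 2, let $\tau=(\ell+1)T$ and use $r$ sample times that maximize $|\det V|$. With noise-free data, the central strip estimate satisfies $\|\tilde\Theta_p-\Theta\|\le e^{-hp+o(p)}$.

*Proof.* The Fourier truncation of $\Theta$ at degree $p$ has uniform error $O(e^{-hp})$. Its coefficients satisfy each of the $r$ regression equations up to an error of the same order. Multiply by $V^{-1}$ and use the bound from Step 3 above. ∎

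## V. Illustrative examples

### A. Full rank with exponential ill-conditioning

Consider $\dot x=-x+u$ in steady state under $u=\cos(t/3)$, so that $d=2$. The two components of $Z_k(t)$ are independent linear combinations of $e^{\mathrm j(1/3-k)t}$ and $e^{\mathrm j(-1/3-k)t}$. These exponentials are distinct for distinct $k$. Hence, for every $\tau>T$ and every $p$, suitable sample times satisfy the rank condition of [1].

Nevertheless, Theorem 1 shows that $|V^{-1}|$ grows exponentially with $p$ whenever $\tau<3T$, whatever the sample times. No input with a fixed bandwidth ratio $\beta<1$ avoids this. For $\beta>1$, Theorem 2 gives polynomial conditioning from rest with $\tau=2T$.

### B. Three states and two inputs

For $d=5$, the dimension of the first example in [1], Corollary 1 gives the following shortest records.

| Bandwidth ratio $\beta$ | Best method | Central strip |
|---|---|---|
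| $[0,1/4)$ | $5T$ | $6T$ |
| $[1/4,2/3)$ | $4T$ | $5T$ |
| $[2/3,3/2)$ | $3T$ | $4T$ |
| $[3/2,4)$ | $2T$ | $3T$ |
| $[4,\infty)$ | $T$ | $2T$ |

At $\beta=1$, the Nyquist count would allow $2.5T$, but the threshold is $3T$.

The noise-free protocol of that example takes $5(2p+1)$ phasor samples with step $T/(4p)$. Its record length is $(3.5+1/p)T$. For a fixed analytic system and exact phasors, this protocol is exponentially ill-conditioned as $p\to\infty$ for every $\beta<3/2$. The protocol used there with noise takes three times as many samples, and its record is longer than every threshold in the table. These are asymptotic statements, and do not predict the errors reported in [1] at $p=10$.

## VI. Conclusion

For a fixed controllable LTP system with analytic coefficients, subexponential conditioning requires exactly $\lceil(n+m)/(1+\beta)\rceil$ periods at asymptotic bandwidth ratio $\beta$. The central strip regression requires exactly one more. Below these lengths, no bounded band-limited input prevents exponential ill-conditioning.

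The threshold is sharp, but the constants are not. We have not determined the best exponent $c$ in Theorem 1, and the amplitudes in Proposition 2 are not tuned for numerical use. The positive result is proved from rest and is not uniform over systems. Whether it holds with a polynomial bound for every controllable system remains open.

## References

[1] F. Vernerey, P. Riedinger, A. Iannelli and J. Daafouz, "A harmonic framework for the identification of linear time-periodic systems," arXiv:2309.16273, 2023.

[2] N. Blin, P. Riedinger, J. Daafouz, L. Grimaud and P. Feyel, "Necessary and sufficient conditions for harmonic control in continuous time," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[3] İ. Uyanık, U. Saranlı, M. M. Ankaralı, N. J. Cowan and Ö. Morgül, "Frequency-domain subspace identification of linear time-periodic (LTP) systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

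[4] M. Yin, A. Iannelli and R. S. Smith, "Subspace identification of linear time-periodic systems with periodic inputs," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[5] E. Louarroudi, R. Pintelon and J. Lataire, "Nonparametric tracking of the time-varying dynamics of weakly nonlinear periodically time-varying systems using periodic inputs," *IEEE Trans. Instrum. Meas.*, vol. 61, 2012.

[6] N. Boullé, D. Halikias, S. E. Otto and A. Townsend, "One-shot identification of analytic systems," arXiv:2611.30470, 2026.

[7] A. Shakouri, H. J. van Waarde and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

[8] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[9] W. Kozek and G. E. Pfander, "Identification of operators with bandlimited symbols," *SIAM J. Math. Anal.*, vol. 37, 2005.

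[10] A. H. Barnett, "How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?" *SIAM Rev.*, vol. 64, 2022.

[11] R. Shah and J. Urschel, "On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices," arXiv:2604.15135, 2026.

[12] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, vol. 19, 2019.

[13] G. Schmeisser and F. Stenger, "Sinc approximation with a Gaussian multiplier," *Sampl. Theory Signal Image Process.*, vol. 6, 2007.

[14] R.-D. Malikiosis, "A note on Gabor frames in finite dimensions," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[15] L. M. Silverman and H. E. Meadows, "Controllability and observability in time-variable linear systems," *SIAM J. Control*, vol. 5, 1967.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
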